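\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{\theta^\star}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\fcl}{f_{cl}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}

\title{\textbf{Certainty Equivalence for Adaptive Safety\\ with Convex Sets of Unsafe Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Control Barrier Functions (aCBFs) enforce safety under parameter uncertainty, but they must be designed for a modified model. This paper asks when a design for known parameters is already enough. We consider nonlinear systems that are affine in a constant parameter from a compact convex subset of $\R^p$, with exact state measurements. We are given a locally Lipschitz feedback that, for known parameters, keeps an open family of safe sets invariant inside a fixed state constraint. Suppose that at each state the parameters for which that state is unsafe form a convex set. We prove that, from any state that is safe for all parameters, the same feedback with an estimate changed at most $p$ times satisfies the constraint for all time and inherits the convergence of the known-parameter design. No barrier function, Lyapunov function or excitation is assumed. The statement fails if convex sets are replaced by the copies of any closed nonconvex set. For compact families with convex unsafe sets that tolerate small disturbances and slow parameter drift, we prove a converse barrier theorem. It yields a Lipschitz adaptive safety controller with $p$ states, at an arbitrarily small loss of margin. Finally, we unify a barrier that is convex in the parameter with a compatible Lyapunov function that is concave in it. On bounded safe sets one estimate serves both if the barrier's relaxation rate is below the Lyapunov decay rate. If it is above, we give a system for which no controller is both safe and convergent.
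\end{abstract}

\section{Introduction}

Safety-critical controllers are usually designed for a model whose parameters are treated as known, for instance with a Control Barrier Function (CBF) \cite{ames}. Such a design can often be repeated for every parameter value. One would then like to run it with an estimate in place of the true value, which is called \emph{certainty equivalence}. The risk is that the controller commits to a maneuver before it has seen the data that would show the maneuver to be unsafe.

Taylor and Ames \cite{ta} brought adaptation into the CBF framework by introducing aCBFs, following the adaptive Control Lyapunov Functions (aCLFs) of \cite{kk}. Their work leaves several questions open. An aCBF is a certificate for a modified system that depends on the certificate itself, so it is unclear which systems have one. Its inequality lacks the usual class $\mathcal K$ term, and they show that adding this term can produce an unsafe limit cycle. Their combined controller keeps separate estimates for safety and stability, and its convergence is shown in simulation. They also propose episodic reduction of the uncertainty as future work.

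Much has been done since. The class $\mathcal K$ term can be restored on a tightened set \cite{lsh}, also for higher relative degree \cite{cb}. Backup controllers have been combined with certified estimators \cite{das}. A single estimate gives safety with boundedness in \cite{kamaldar}, and safety with convergence in \cite{dorsey}. Both use a parameter-independent barrier of relative degree one, and the latter assumes that a tightened quadratic program (QP) stays feasible. Lopez and Slotine \cite{ls} use parameter-dependent barriers of the unmodified system and adjust the adaptation gain online. Their guarantee needs this gain to remain in a prescribed range. In the other direction, Saligrama \cite{saligrama} derives regret lower bounds from the information available before a commitment. None of these works identifies a property of the known-parameter safe sets alone under which safety and convergence survive the loss of the parameter.

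The main contribution of this paper is such a property: \emph{at every state, the set of parameters for which that state is unsafe should be convex}. For systems affine in a parameter from a compact convex set, with exact state measurements, we prove the following.
\begin{enumerate}
\item Under this property, a locally Lipschitz known-parameter design with an open family of safe sets can be run with at most $p$ changes of the estimate, from any state that is safe for all parameters. The state obeys a fixed constraint and eventually follows a known-parameter solution exactly (Theorem~\ref{thm:main}).
\item No nonconvex shape can be allowed in this statement (Proposition~\ref{prop:sharp}).
\item For compact, robustly invariant families, the property is equivalent, up to an arbitrarily small margin, to the existence of a smooth barrier that is convex in the parameter (Theorem~\ref{thm:converse}). This gives a Lipschitz online safety controller with $p$ states.
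\item When the constraint itself depends on the parameter, combining a convex barrier with a concave Lyapunov function is governed by a sharp comparison of their two rates (Theorem~\ref{thm:rates}).
\end{enumerate}

Several ingredients come from earlier work. Bounding the number of updates by the dimension of the consistent parameter set is due to Karafyllis and Krsti\'c \cite{karafyllis}, who treat regulation without constraints. Our new step is to choose each estimate by a fixed point argument. The online law of Lemma~\ref{lem:law} combines the worst-case estimate of minimax control \cite{basar}, the dual variable of games with incomplete information \cite{blackwell,cardaliaguet}, and leakage \cite{ioannou}. Converse barrier theorems for robustly safe systems are known \cite{liu}. The difficulty here is to obtain convexity in the parameter.

The paper is organized as follows. Section II recalls aCBFs. Section III introduces unsafe parameter sets. Section IV proves the main result, and Section V shows by a counterexample that its hypothesis cannot be enlarged. Section VI gives the converse theorem and the online controller. Section VII unifies safety and stability.

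\section{Adaptive Control Barrier Functions}

Consider the system:
\begin{equation}\label{eq:sys}
\dot x=f(x,u)+F(x,u)\ts,
\end{equation}
with $x\in\R^n$, $u\in\mathcal U\subset\R^m$, and $f,F$ locally Lipschitz. The constant $\ts$ is unknown and lies in a known nonempty compact convex set $\Theta\subset\R^p$. The state is measured exactly. Input constraints, unmatched uncertainty and unknown input gains are all allowed. A \emph{causal controller} determines $u(t)$ from $x|_{[0,t]}$ and gives a unique closed-loop solution for each $\ts$. Norms are Euclidean.

The setting of \cite{ta} is $f(x,u)=f_0(x)+g(x)u$ with $F=F(x)$. There, $h_a(x,\that)$ is an aCBF for a gain $\Gamma\succ0$ if:
\begin{equation}\label{eq:acbf}
\sup_{u\in\mathcal U}\ \partial_xh_a\big(f_0+F\lambda_{cbf}+gu\big)\ge0,
\end{equation}
where $\lambda_{cbf}=\that-\Gamma(\partial_{\that} h_a)^\top$. Under the update $\dot{\that}=-\Gamma(\partial_xh_aF)^\top$, the composite function $h_a-\frac12\|\ts-\that\|^2_{\Gamma^{-1}}$ does not decrease. Safety follows if $\Gamma$ is large enough to make this function nonnegative at $t=0$.

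\section{Unsafe Parameter Sets}

We start instead from a design for known parameters. Throughout, $k:\R^n\times\Theta\to\mathcal U$ is a locally Lipschitz feedback, and the known-parameter closed loop is:
\begin{equation}\label{eq:cl}
\dot x=\fcl(x,\theta)\triangleq f(x,k(x,\theta))+F(x,k(x,\theta))\theta .
\end{equation}
For $\Omega\subset\R^n\times\Theta$ we write $\Omega_\theta=\{x\mid(x,\theta)\in\Omega\}$.

\begin{definition}[\textit{Safe Design}]
The pair $(k,\Omega)$ is a \emph{safe design} for a constraint set $S\subset\R^n$ if:
\begin{description}
\item[(A1)] $\Omega$ is relatively open in $\R^n\times\Theta$, and $\Omega_\theta\subset S$ for all $\theta\in\Theta$;
\item[(A2)] for each $\theta\in\Theta$, solutions of \eqref{eq:cl} that start in $\Omega_\theta$ exist for all $t\geq0$ and remain in $\Omega_\theta$.
\end{description}
\end{definition}

\begin{definition}[\textit{Unsafe Parameter Set}]
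The \emph{unsafe parameter set} of $\Omega\subset\R^n\times\Theta$ at a state $x$ is:
\begin{equation}
\Lambda(x)\triangleq\{\theta\in\Theta\mid(x,\theta)\notin\Omega\}.
\end{equation}
We say that $\Omega$ has \emph{convex unsafe sets} if $\Lambda(x)$ is convex, possibly empty, for every $x\in\R^n$.
\end{definition}

\begin{remark}
This property restricts neither the shape of $\Omega_\theta$ nor the feedback. It holds when $\Omega_\theta$ is independent of $\theta$. It holds when $p=1$ and the sets $\Omega_\theta$ grow with $\theta$, as for an unknown braking capability. It holds for the family
\[
h(x)>0,\qquad L_{f_0}h(x)+L_Fh(x)\theta+\alpha(h(x))>0,
\]
used for constraints of relative degree two, since $\Lambda(x)$ is then $\Theta$ or its intersection with a half-space. It also holds for $\Omega_\theta=\{x\mid x-\theta\notin O\}$, where $O$ is a convex obstacle with unknown offset. It fails at a state that is unsafe for both small and large values of a scalar parameter but safe in between.
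\end{remark}

\begin{remark}
The property is implicit in aCBFs. Let $h_a$ be a $C^2$ aCBF on $\R^n\times\R^p$ with $\partial_{\that}^2h_a\preceq(1-\delta)\Gamma^{-1}$ for some $\delta>0$, and set:
\[
B(x,\theta)=\max_{\that}\Big\{h_a(x,\that)-\tfrac12\|\theta-\that\|^2_{\Gamma^{-1}}\Big\}+\tfrac12\|\theta\|^2_{\Gamma^{-1}} .
\]
As a maximum of affine functions of $\theta$, $B$ is convex in $\theta$. The unique maximizer satisfies $\lambda_{cbf}=\theta$, and $\partial_xB=\partial_xh_a$ there. Thus \eqref{eq:acbf} says that $B(\cdot,\theta)$ can be kept nondecreasing along the \emph{unmodified} system with parameter $\theta$. Every superlevel set of $B$ has convex unsafe sets.
\end{remark}

\section{Episodic Adaptive Safety}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $(k,\Omega)$ be a safe design for $S$ with convex unsafe sets, and let $x_0\in\bigcap_{\theta\in\Theta}\Omega_\theta$. There is a causal controller $u=k(x,\that(t))$, in which $\that(t)\in\Theta$ is piecewise constant and changes at most $p$ times, such that for every $\ts\in\Theta$ the solution of \eqref{eq:sys} from $x_0$ satisfies:
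\begin{enumerate}
\item $x(t)$ exists and lies in $S$ for all $t\ge0$;
\item from some time on, $\that$ is constant and $x$ is a solution of $\dot x=\fcl(x,\that)$ in $\Omega_{\that}$.
\end{enumerate}
In particular, if for every $\theta$ all solutions of \eqref{eq:cl} in $\Omega_\theta$ converge to the origin, then $x(t)\to0$.
\end{theorem}

The idea is to view each candidate parameter as a plan, namely the solution of \eqref{eq:cl} that it generates. We stop each plan as soon as it has gathered a small amount of information, so that the true state is still close to the plan. The stopping state may be unsafe for other parameters, but never for the plan's own parameter. A fixed point theorem then shows that some plan stops at a state that is unsafe for \emph{no} candidate.

We use Kakutani's theorem \cite{kakutani}: if a map from a nonempty compact convex set $A\subset\R^p$ to the nonempty convex subsets of $A$ has a closed graph, then some $\theta\in A$ belongs to its own image.

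\begin{proof}
The controller runs in episodes. At the start of each one it holds a compact convex set $A\subset\Theta$, and the current state $\bar x$ satisfies:
\begin{equation}\label{eq:inv}
\ts\in A,\qquad \Lambda(\bar x)\cap A=\emptyset .
\end{equation}
Initially $A=\Theta$ and $\bar x=x_0$. We measure time from the start of the episode.

For $\theta\in A$, let $\phi(t,\theta)$ be the solution of \eqref{eq:cl} from $\bar x$. By (A2) it exists for all $t\ge0$ and stays in $\Omega_\theta$, and it is continuous in $(t,\theta)$. Let $P$ be the orthogonal projection onto the span of $A-A$, and define:
\begin{align*}
R(x,\theta)&=F(x,k(x,\theta))P,\\
J(t,\theta)&=\int_0^t\|R(\phi(s,\theta),\theta)\|\,ds .
\end{align*}
Under $u=k(x,\that)$ with $\that\in A$, the true dynamics are:
\begin{equation}\label{eq:true}
\dot x=\fcl(x,\that)+R(x,\that)(\ts-\that).
\end{equation}

\emph{Step 1: The last episode.} Suppose $J(\cdot,\that)\equiv0$ for some $\that\in A$. This is always so when $\dim A=0$. Apply $k(\cdot,\that)$ forever. Then $\phi(\cdot,\that)$ solves \eqref{eq:true}, so by uniqueness it is the true solution. It stays in $\Omega_{\that}\subset S$, and both conclusions hold from this time on.

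Otherwise, the relatively open sets $\{\theta\in A\mid J(T,\theta)>0\}$ increase with $T$ and cover $A$. By compactness there is a $T$ with $j_0\triangleq\min_{\theta\in A}J(T,\theta)>0$.

\emph{Step 2: A margin around all plans.} For $\rho\ge0$ define:
\[
\Lambda_\rho(x)=\conv\bigcup_{\|y-x\|\le\rho}\big(\Lambda(y)\cap A\big).
\]
The set $\mathcal G=\{(\rho,x,\theta)\mid\theta\in\Lambda_\rho(x)\}$ is closed. To see this, take a convergent sequence in $\mathcal G$. By Carath\'eodory's theorem its $j$-th term satisfies $\theta_j=\sum_{i=0}^p\mu_{ij}\eta_{ij}$, with convex weights $\mu_{ij}$, points $\eta_{ij}\in\Lambda(y_{ij})\cap A$, and $\|y_{ij}-x_j\|\le\rho_j$. Along a subsequence all these quantities converge. The complement of $\Omega$ in $\R^n\times\Theta$ is closed, so the limit lies in $\mathcal G$.

Since $\Lambda(x)$ is convex, $\Lambda_0(x)=\Lambda(x)\cap A$. Hence the compact set $\{(0,\phi(t,\theta),\theta)\mid t\in[0,T],\,\theta\in A\}$ is disjoint from $\mathcal G$. It follows that there is a $\rho>0$ with:
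\begin{equation}\label{eq:margin}
\theta\notin\Lambda_\rho(\phi(t,\theta))\quad\text{for all }t\in[0,T],\ \theta\in A .
\end{equation}
In particular, the closed ball of radius $\rho$ about $\phi(t,\theta)$ lies in $\Omega_\theta\subset S$.

\emph{Step 3: A continuous stopping time.} Let $D$ be the diameter of $A$. Let $L$ be a Lipschitz constant in $x$ for the right side of \eqref{eq:true} on the closed $\rho$-neighborhood of $\phi([0,T]\times A)$, valid for all $\that,\ts\in A$. Choose $\varepsilon\in(0,j_0)$ with $\varepsilon De^{LT}<\rho$. Define $\tau(\theta)$ by:
\[
J(\tau(\theta),\theta)+\frac{\varepsilon}{2T}\,\tau(\theta)=\varepsilon .
\]
As a function of $\tau$, the left side is strictly increasing, vanishes at $0$, and exceeds $\varepsilon$ at $T$. It is jointly continuous in $(\tau,\theta)$. So $\tau:A\to(0,T)$ is well defined and continuous, and:
\begin{equation}\label{eq:info}
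\varepsilon/2<J(\tau(\theta),\theta)<\varepsilon .
\end{equation}

\emph{Step 4: Choice of the estimate.} The map $\theta\mapsto\Lambda_\rho(\phi(\tau(\theta),\theta))$ has a closed graph and convex values in $A$. By \eqref{eq:margin} it has no fixed point. Kakutani's theorem therefore implies that one of its values is empty. Choose $\that\in A$ with:
\begin{equation}\label{eq:choice}
\Lambda_\rho\big(\phi(\tau(\that),\that)\big)=\emptyset ,
\end{equation}
and apply $u=k(x,\that)$ for the time $\tau=\tau(\that)$. These choices depend only on $\bar x$ and $A$.

\emph{Step 5: Safety during the episode.} The plan $\phi(\cdot,\that)$ satisfies \eqref{eq:true} up to the error $R(\phi,\that)(\ts-\that)$. By \eqref{eq:info}, the integral of the norm of this error over $[0,\tau]$ is at most $\varepsilon D$. Gronwall's inequality gives:
\[
\|x(t)-\phi(t,\that)\|\le\varepsilon De^{LT}<\rho
\]
for as long as $t\le\tau$ and the left side has not exceeded $\rho$. Hence the bound holds on all of $[0,\tau]$. By Step 2, $x(t)\in S$ on this interval. By \eqref{eq:choice}, $\Lambda(x(\tau))\cap A=\emptyset$.

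\emph{Step 6: The update.} Let $A'$ consist of all $\eta\in A$ such that:
\[
x(t)-\bar x=\int_0^t\big(f(x,u)+F(x,u)\eta\big)\,ds\quad\text{for all }t\in[0,\tau].
\]
This set is determined by the measurements. It equals $\{\eta\in A\mid F(x(t),u(t))(\eta-\ts)=0\text{ on }[0,\tau]\}$, so it is compact, convex, and contains $\ts$. Thus \eqref{eq:inv} holds for $x(\tau)$ and $A'$.

Suppose $\dim A'=\dim A$. Then $A'-\ts$ spans the range of $P$, so $R(x(t),\that)=0$ on $[0,\tau]$. By \eqref{eq:true}, $x=\phi(\cdot,\that)$ on this interval, and so $J(\tau,\that)=0$. This contradicts \eqref{eq:info}. Therefore $\dim A'<\dim A$, and Step 1 applies after at most $p$ updates.
\end{proof}

\begin{remark}
The set of initial states is not reduced by the uncertainty. If $\Omega_\theta$ is the set of all states from which the system with parameter $\theta$ can be kept in $S$, then no controller can be safe for all $\ts$ from outside $\bigcap_\theta\Omega_\theta$. This intersection need not be invariant, and the state may leave it. The final estimate need not equal $\ts$.
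\end{remark}

\begin{remark}
Since $\mathcal G$ is closed and $A$ is compact, the estimates satisfying \eqref{eq:choice} form a relatively open subset of $A$. Any sufficiently fine grid in $A$ contains one. We make no claim about the cost of this search.
\end{remark}

\section{Analysis of the Convexity Condition}

In this section we show that convex sets are the only shapes for which Theorem~\ref{thm:main} holds in general, even if convergence is not requested. A \emph{copy} of $C\subset\R^p$ is a set $bC+y$, with a scalar $b\neq0$ and $y\in\R^p$.

\begin{proposition}\label{prop:sharp}
Let $C\subset\R^p$ be closed and not convex. There are a segment $\Theta$, a smooth system \eqref{eq:sys} with $n=3$, a safe design $(k,\Omega)$ for a set $S$, and a state $x_0\in\bigcap_\theta\Omega_\theta$ such that:
\begin{enumerate}
\item every $\Lambda(x)$ is $\emptyset$, $\Theta$, or the intersection of $\Theta$ with a copy of $C$;
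\item no causal controller keeps the solution from $x_0$ in $S$ for all $\ts\in\Theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
A closed set that contains the midpoint of any two of its points is convex. So after a translation we may assume that $\pm v\in C$ and $0\notin C$. Let $\Theta$ be the segment from $-v$ to $v$, and identify its point $\theta v$ with the scalar $\theta\in[-1,1]$. Let $\chi\ge0$ be smooth, supported in $(0,1)$, with integral $1$. Consider:
\[
\dot s=1,\qquad\dot z=\chi(s)u,\qquad\dot w=\chi(s-1)(\ts-z),
\]
with $|u|\le1$ and $x_0=0$. Let $S$ be the complement of $\{s=2,\ wv\in C\}$, and take $k(x,\theta)=\theta$.

Let $W(x,\theta)$ be the value of $w$ at $s=2$ on the known-parameter solution through $x$. It is continuous, affine in $\theta$, and constant along solutions. Define $\Omega$ as the complement of the closed set $\{s\le2,\ W(x,\theta)v\in C\}$. Then (A1) and (A2) hold, and the first claim follows because $W$ is affine in $\theta$. From $x_0$ the feedback gives $z(1)=\theta$. So $W(x_0,\theta)=0$, and $x_0\in\Omega_\theta$ for all $\theta$.

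For $t\le1$ the dynamics do not involve $\ts$. Any causal controller therefore produces a value $z(1)\in[-1,1]$ that is independent of $\ts$, and then $w(2)=\ts-z(1)$. One of the numbers $z(1)\pm1$ lies in $[-1,1]$. For that value of $\ts$ we have $w(2)=\pm1$, so $x(2)\notin S$.
\end{proof}

Taking $C=\{|\theta|\ge1\}$ shows that convexity of the \emph{safe} parameter sets is not a substitute. In particular, safety for each known parameter does not by itself imply adaptive safety.

\section{Online Adaptive Safety}

The controller of Theorem~\ref{thm:main} plans ahead and solves the identification problem exactly. We now show that, for safety, robust designs with convex unsafe sets also admit a controller of the type used in \cite{ta}: a locally Lipschitz differential equation with $p$ states. For a function $B(x,\theta)$, write $\dot B\triangleq\partial_xB\,\fcl$ for its derivative along \eqref{eq:cl}.

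\begin{definition}[\textit{Convex Barrier}]
Let $B$ be $C^2$ near $\R^n\times\Theta$ and strongly convex in $\theta\in\Theta$, uniformly for $x$ in bounded sets. It is a \emph{convex barrier} on $\Theta$ if there is a locally Lipschitz function $\kappa$, of any sign, with:
\begin{equation}\label{eq:kappa}
\dot B+\kappa B\ge0\quad\text{on }\R^n\times\Theta .
\end{equation}
It is \emph{strict} if, in addition, $\{B\ge0\}$ is compact and $\dot B>0$ on $\{B=0\}$.
\end{definition}

Condition \eqref{eq:kappa} is essentially a boundary condition. If $\dot B\ge0$ in a neighborhood of $\{B=0\}$, it holds with:
\begin{equation}\label{eq:kappaformula}
\kappa=\max\{-\dot B,0\}/B,
\end{equation}
extended by zero on $\{B=0\}$. This function vanishes near $\{B=0\}$, so it is locally Lipschitz. If instead $\dot B\ge-\alpha(B)$ everywhere, with $\alpha$ smooth and $\alpha(0)=0$, one may take $\kappa=\alpha(B)/B$.

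Given a convex barrier, consider the controller with state $\xi\in\R^p$ and $\xi(0)=0$:
\begin{align}
\vartheta&=\argmin_{\theta\in\Theta}\ \{B(x,\theta)-\xi^\top\theta\},\qquad u=k(x,\vartheta),\label{eq:est}\\
\dot\xi&=-\big(\partial_xB(x,\vartheta)F(x,u)\big)^\top-\kappa(x,\vartheta)\,\xi .\label{eq:law}
\end{align}

\begin{lemma}\label{lem:law}
The controller \eqref{eq:est}--\eqref{eq:law} is locally Lipschitz. The composite function $h=B(x,\vartheta)+\xi^\top(\ts-\vartheta)$ satisfies:
\begin{equation}\label{eq:hdot}
\tfrac{d}{dt}h=-\kappa h+(\dot B+\kappa B)(x,\vartheta).
\end{equation}
If $B(x_0,\theta)\ge0$ for all $\theta\in\Theta$, then $B(x(t),\ts)\ge h(t)\ge0$ on the interval of existence. This interval is $[0,\infty)$ unless $x$ escapes in finite time.
\end{lemma}

\begin{proof}
Let $\vartheta,\vartheta'$ correspond to $(x,\xi),(x',\xi')$, and let $\mu>0$ be a local modulus of strong convexity. Adding the two first-order optimality conditions gives:
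\[
\mu\|\vartheta-\vartheta'\|\le\|\xi-\xi'\|+\|\partial_\theta B(x,\vartheta')-\partial_\theta B(x',\vartheta')\| .
\]
So $\vartheta$ is locally Lipschitz. Let $H(x,\xi)$ be the minimum value in \eqref{eq:est}. Since the minimizer is unique, Danskin's theorem \cite{danskin} shows that $H$ is $C^1$, with $\partial_xH=\partial_xB(x,\vartheta)$ and $\partial_\xi H=-\vartheta^\top$.

Now $h=H+\xi^\top\ts$ and $\dot x=\fcl(x,\vartheta)+F(\ts-\vartheta)$. Therefore:
\begin{align*}
\tfrac{d}{dt}h&=\dot B(x,\vartheta)+\big(\partial_xB\,F+\dot\xi^\top\big)(\ts-\vartheta)\\
&=\dot B(x,\vartheta)-\kappa\,\xi^\top(\ts-\vartheta),
\end{align*}
which is \eqref{eq:hdot}. Since $h(0)=\min_\theta B(x_0,\theta)\ge0$, condition \eqref{eq:kappa} gives $h(t)\ge0$. By the definition of $H$:
\begin{equation}\label{eq:minor}
h\le B(x,\theta)+\xi^\top(\ts-\theta)\quad\text{for all }\theta\in\Theta .
\end{equation}
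Taking $\theta=\ts$ gives $h\le B(x,\ts)$. While $x$ is bounded, \eqref{eq:law} is linear in $\xi$ with bounded coefficients, so $\xi$ cannot escape.
\end{proof}

\begin{remark}
The composite function cannot be measured, yet it obeys a zeroing barrier inequality. Consider the counterexample of \cite[Sec.~V]{ta}, with $\dot x=\ts+u$ and $|\ts|\le c$. Let $\alpha$ be smooth, and take:
\[
B=1-x^2+\frac{\theta^2-c^2}{2\Gamma},\qquad k=-\theta+\tfrac12x\,\alpha(B).
\]
Then \eqref{eq:kappa} holds with $\kappa=x^2\alpha(B)/B$. The law \eqref{eq:law} reads $\dot\xi=2x-\kappa\xi$, and $\vartheta$ is $\Gamma\xi$ saturated at $\pm c$. This is the update of \cite{ta} with a leakage matched to $\alpha$. It keeps $x^2\le1$ under their gain condition $2\Gamma(1-x_0^2)\ge c^2$.
\end{remark}

It remains to determine when a convex barrier exists. We write $K^r$ for the closed $r$-neighborhood of $K$ in $\R^{n+p}$.

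\begin{definition}[\textit{Robustly Invariant}]
A compact set $K\subset\R^n\times\Theta$ is \emph{robustly invariant} if there is an $\varepsilon>0$ with the following property. Every absolutely continuous curve $z=(x,\theta)$ in $\R^n\times\Theta$ with $z(0)\in K$ and $\|\dot z-(\fcl(z),0)\|\le\varepsilon$ almost everywhere remains in $K$.
\end{definition}

\begin{theorem}\label{thm:converse}
Let $\Theta$ have nonempty interior.
\begin{enumerate}
\item If $B$ is a strict convex barrier on $\Theta$, then $\{B\ge0\}$ is robustly invariant and has convex unsafe sets.
\item Conversely, let $K$ be nonempty, robustly invariant, and have convex unsafe sets. For every $r>0$ and every nonempty compact convex $\Theta_0\subset\interior\Theta$, there is a $C^\infty$ strict convex barrier $B$ on $\Theta_0$ such that, within $\R^n\times\Theta_0$:
\[
K\subset\{B>0\}\subset\{B\ge0\}\subset K^r .
\]
\end{enumerate}
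\end{theorem}

The distance to $K$ decreases along solutions, but it is only quasiconcave in $\theta$, and averaging does not preserve quasiconcavity. We therefore pass to the convex envelope of a steep exponential of the distance. Taking the envelope gives no control of derivatives. We recover the derivative inequality from a Gaussian smoothing, which bounds the second derivative in $x$ from one side.

\begin{proof}
For the first claim, the sets $\{\theta\mid B(x,\theta)<0\}$ are convex. In a neighborhood of the compact set $\{B=0\}$, $\dot B$ has a positive lower bound and the gradient of $B$ is bounded. For small $\varepsilon$, $B$ therefore increases along every perturbed curve while the curve is in this neighborhood. So $B$ cannot become negative.

For the second claim, choose a compact convex $\Theta_1\subset\interior\Theta$ with $\Theta_0\subset\interior\Theta_1$. On $K^1\cap(\R^n\times\Theta)$, let $L$ be a Lipschitz constant of $\fcl$ and let $\bar f$ bound $\|\fcl\|$. Set $c=\varepsilon/2$. Decrease $r$ so that $r\le1$, $Lr\le c$ and $r<\dist(\Theta_1,\partial\Theta)$. On $\R^n\times\Theta_1$ define:
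\begin{gather*}
d(x,\theta)=\min\{\dist((x,\theta),K),\,r\},\\
Z=\{3r/8\le d\le5r/8\}.
\end{gather*}
The function $d$ is $1$-Lipschitz and $Z$ is compact. Set $\rho=r/32$, and fix $t>0$ with $t(\bar f+c)\le r/16$ and $t\bar f^2\le c\rho$.

\emph{Step 1: The sets $\{\theta\in\Theta_1\mid d(x,\theta)\ge s\}$ are convex.} Only $0<s\le r$ needs an argument. In this case $d(x,\theta)\ge s$ if and only if $\theta+b\in\Lambda(x+a)$ for all $\|(a,b)\|<s$. Here we use that $\theta+b\in\Theta$. Each of these conditions defines a convex set of $\theta$.

\emph{Step 2: The distance decreases.} Let $(x,\theta)\in Z$, $v=\fcl(x,\theta)$ and $\|y-x\|\le r/8$. We claim that:
\begin{equation}\label{eq:dec}
d(y+tv,\theta)\le d(y,\theta)-ct .
\end{equation}
Put $z=(y,\theta)$, so that $r/4\le d(z)\le3r/4$. Let $z^*$ be a nearest point of $K$, and let $\nu=(z-z^*)/d(z)$. For $0\le t'\le t$, the curve $\zeta(t')=z^*+t'((v,0)+c\nu)$ stays within $r$ of $(x,\theta)$ and within $r/16$ of $z^*$. So it lies in $K^1\cap(\R^n\times\Theta)$, and its velocity differs from $(\fcl(\zeta),0)$ by at most $c+Lr\le\varepsilon$. Thus $\zeta(t)\in K$. Finally, $\|(y+tv,\theta)-\zeta(t)\|=d(z)-ct$, which proves \eqref{eq:dec}.

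\emph{Step 3: Convexification.} For $M\ge1$, let $\varphi(x,\cdot)$ be the largest convex function on $\Theta_1$ below $e^{-Md(x,\cdot)}$. With $D$ the diameter of $\Theta_1$, we claim that:
\begin{equation}\label{eq:env}
\frac{e^{-Md}}{e(1+MD)}\le\varphi\le e^{-Md}.
\end{equation}
Fix $(x,\theta)$, and put $s=d(x,\theta)$ and $\delta=1/M$. The set $C=\{\eta\in\Theta_1\mid d(x,\eta)\ge s+\delta\}$ is compact and convex, and its points are at distance at least $\delta$ from $\theta$. So there is a unit vector $q$ with $q^\top(\eta-\theta)\le-\delta$ on $C$. The affine function:
\[
\eta\mapsto e^{-Ms-1}\,\frac{\delta+q^\top(\eta-\theta)}{\delta+D}
\]
is nonpositive on $C$. On $\Theta_1\setminus C$ it is at most $e^{-Ms-1}\le e^{-Md(x,\eta)}$. It therefore lies below $\varphi(x,\cdot)$, and evaluating it at $\theta$ gives \eqref{eq:env}.

By maximality, $\varphi(x,\theta)\le e^{M\|x-x'\|}\varphi(x',\theta)$, so $\varphi$ is continuous in $x$. Being convex in $\theta$ with values in $[0,1]$, it is Lipschitz in $\theta$ near $\Theta_0$, uniformly in $x$.

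\emph{Step 4: Smoothing in the state.} Define:
\begin{align*}
\Phi(x,\theta)&=\int_{\R^n}\varphi(x-w,\theta)\,e^{-M\|w\|^2/(2\rho)}\,dw,\\
E(w)&=d(x-w,\theta)+\|w\|^2/(2\rho),
\end{align*}
and set $\Psi=-M^{-1}\log\Phi$ and $d_\rho(x,\theta)=\min_wE(w)$. The function $\Phi$ is convex in $\theta$ and smooth in $x$. Since $d$ is $1$-Lipschitz, minimizers of $E$ satisfy $\|w\|\le2\rho$, and $d-\rho/2\le d_\rho\le d$.

There are constants $c_1,c_2>0$, independent of $x$, $\theta$ and $M$, such that:
\[
c_1M^{-n}e^{-Md_\rho}\le\int e^{-ME(w)}dw\le c_2\,e^{-Md_\rho}.
\]
For the lower bound, integrate over the ball of radius $1/M$ about a minimizer, on which $E$ has Lipschitz constant at most $3+1/\rho$. For the upper bound, use $ME\ge(M-1)d_\rho+\|w\|^2/(2\rho)$ and $d_\rho\le r$. Together with \eqref{eq:env}, this shows that $\Psi\to d_\rho$ uniformly as $M\to\infty$. Fix $M$ so that:
\begin{equation}\label{eq:close}
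|\Psi-d_\rho|\le\min\{ct/8,\ r/32\}.
\end{equation}

\emph{Step 5: The derivative inequality.} Let $(x,\theta)\in Z$ and $v=\fcl(x,\theta)$. Let $w$ attain the minimum that defines $d_\rho(x-tv,\theta)$. The point $y=x-tv-w$ satisfies $\|y-x\|\le t\bar f+2\rho\le r/8$. By \eqref{eq:dec}:
\[
d_\rho(x,\theta)\le d(y+tv,\theta)+\frac{\|w\|^2}{2\rho}\le d_\rho(x-tv,\theta)-ct .
\]
The function $e^{M\|x\|^2/(2\rho)}\Phi$ is an integral of exponentials of linear functions of $x$ against a positive measure. It is therefore log-convex in $x$, which means that $\Psi-\|x\|^2/(2\rho)$ is concave in $x$. Using this and \eqref{eq:close}:
\begin{align*}
t\,\partial_x\Psi(x,\theta)\,v&\le\Psi(x,\theta)-\Psi(x-tv,\theta)+\frac{t^2\bar f^2}{2\rho}\\
&\le-ct+\frac{ct}4+\frac{ct}2=-\frac{ct}4 .
\end{align*}
Hence $\dot\Phi\ge Mc\,\Phi/4$ on $Z$, and the right side has a positive lower bound.

\emph{Step 6: The barrier.} Let $B_0=\Phi-e^{-Mr/2}$. By \eqref{eq:close}, $|\Psi-d|\le r/16$. So $B_0$ is uniformly positive on $\{d\le3r/8\}$ and uniformly negative on $\{d\ge5r/8\}$. Obtain $B$ by convolving $B_0$ in $\theta$ with a smooth probability kernel supported in a ball of small radius $\sigma$, and adding $\sigma\|\theta\|^2$. Then $B$ is $C^\infty$ near $\R^n\times\Theta_0$ and strongly convex in $\theta$.

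By the last sentence of Step 3, $B\to B_0$ and $\partial_xB\to\partial_xB_0$ uniformly on $\R^n\times\Theta_0$ as $\sigma\to0$. For small $\sigma$, the two sign conditions therefore persist, and $\dot B>0$ on $Z\supset\{B=0\}$. The stated inclusions follow, and \eqref{eq:kappaformula} supplies $\kappa$.
\end{proof}

\begin{corollary}\label{cor:online}
Let $K$ be robustly invariant with convex unsafe sets. Let $r>0$ and let $\Theta^\star\subset\interior\Theta$ be compact. There is a controller of the form \eqref{eq:est}--\eqref{eq:law} such that, for every $\ts\in\Theta^\star$ and every $x_0\in\bigcap_{\theta\in\Theta}K_\theta$, the solution $(x,\xi)$ exists for all $t\geq0$, is bounded, and satisfies $(x(t),\ts)\in K^r$.
\end{corollary}

\begin{proof}
We may assume that $K$ and $\Theta^\star$ are nonempty. Choose a compact convex $\Theta_0\subset\interior\Theta$ with $\Theta^\star\subset\interior\Theta_0$. Apply Theorem~\ref{thm:converse}, and then Lemma~\ref{lem:law} on $\Theta_0$. This gives $(x(t),\ts)\in\{B\ge0\}\subset K^r$, so $x$ is bounded and the solution is global. By \eqref{eq:minor} and $h\ge0$, we have $\xi^\top(\theta-\ts)\le\max B$ for all $\theta\in\Theta_0$. Thus $\|\xi\|\le\max B/\dist(\ts,\partial\Theta_0)$.
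\end{proof}

This guarantee concerns the safe set of the \emph{true} parameter, and not that of the estimate. If all the sets $K_\theta$ lie in an open set $S$, a small $r$ gives $x(t)\in S$.

\section{Unifying Safety and Stability}

We now ask for convergence together with a constraint $B(x,\ts)\ge0$ that itself depends on the unknown parameter. We first treat the case of \cite{ta}, where the barrier is not allowed to decrease. One estimate then suffices, and an ordinary Lyapunov function can replace the aCLF.

\begin{proposition}\label{prop:free}
Let $B$ and $V$ be $C^2$, with $B$ strongly convex in $\theta$ and $\{B\ge0\}$ compact. Suppose that $\dot B\ge0$ and $\dot V\le-\alpha_3(\|x\|)$ on $\{B\ge0\}$, for a locally Lipschitz $\alpha_3\in\mathcal K_\infty$. If $B(x_0,\theta)>0$ for all $\theta\in\Theta$, then a controller of the form \eqref{eq:est}--\eqref{eq:law} achieves $B(x(t),\ts)>0$ for all $t\ge0$ and $x(t)\to0$, for every $\ts\in\Theta$.
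\end{proposition}

\begin{proof}
Let $X$ be a compact neighborhood of the projection of $\{B\ge0\}$ to $\R^n$. Add a constant to $V$ so that $V\ge1$ on $X\times\Theta$. For small $\epsilon>0$, the function $Q=B-\epsilon V$ is strongly convex in $\theta$ for $x\in X$, and $Q(x_0,\cdot)>0$.

Let $\kappa=\max\{\epsilon\alpha_3-\dot Q,0\}/Q$ on $\{B\le0\}$, where $Q\le-\epsilon$, and let $\kappa=0$ elsewhere. The numerator vanishes on $\{B\ge0\}$. So $\kappa$ is locally Lipschitz, $\kappa\le0$, and $\dot Q+\kappa Q\ge\epsilon\alpha_3$. Lemma~\ref{lem:law}, applied to $Q$ while $x\in\interior X$, gives $B(x,\ts)\ge\epsilon$. Hence $x$ stays in a compact subset of $\interior X$, and the solution is global.

By \eqref{eq:hdot}, $\frac{d}{dt}h\ge\epsilon\alpha_3(\|x\|)$. Since $h\le Q(x,\ts)$ is bounded, $\alpha_3(\|x(t)\|)$ is integrable. As $\dot x$ is bounded, Barbalat's lemma gives $x(t)\to0$.
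\end{proof}

If the barrier may decrease, there is a limit to how fast it may do so. Let $B$ and $V$ be $C^2$, with $B$ convex in $\theta$, and $V$ nonnegative and concave in $\theta$. Assume, for rates $\gamma\ge0$ and $\lambda>0$, that:
\begin{equation}\label{eq:rates}
\dot B\ge-\gamma B,\qquad\dot V\le-\lambda V\qquad\text{on }\{B\ge0\},
\end{equation}
and that $B(x_0,\theta)>0$ for all $\theta\in\Theta$. The inequalities \eqref{eq:rates} are the constraints of a known-parameter CLF-CBF-QP.

\begin{theorem}\label{thm:rates}
Under these assumptions:
\begin{enumerate}
\item If $\gamma<\lambda$, there are an $\epsilon>0$ and a time-varying controller of the form \eqref{eq:est}--\eqref{eq:law} such that, for every $\ts\in\Theta$:
\begin{equation}\label{eq:funnel}
B(x(t),\ts)\ge\epsilon\,e^{(\lambda-\gamma)t}\,V(x(t),\ts)\ge0
\end{equation}
on the interval of existence. If $x$ does not escape and $B(x(t),\ts)$ is bounded above, then the solution is global and $V(x(t),\ts)\to0$ exponentially. This is the case whenever $\{x\mid B(x,\ts)\ge0\}$ is bounded.
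\item For every $\gamma>\lambda>0$ there is a smooth system satisfying the assumptions, with $B$ and $V$ affine in $\theta$, for which no causal controller achieves both $B(x(t),\ts)\ge0$ for all $t\ge0$ and $V(x(t),\ts)\to0$ for all $\ts\in\Theta$. In this system $x$ does not escape and $B$ stays bounded under $u=k(x,\vartheta(t))$, for any continuous $\vartheta(t)\in\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, fix $R_0>\max_{\theta\in\Theta}\|\theta\|$, regard $t$ as an additional state, and define:
\[
Q=e^{\gamma t}B-\epsilon e^{\lambda t}V+\epsilon\big(\|\theta\|^2-R_0^2\big).
\]
This function is strongly convex in $\theta$. For small $\epsilon$, it is positive at $(0,x_0,\theta)$ for all $\theta\in\Theta$. By \eqref{eq:rates}, $\dot Q\ge0$ on the open set $\{B>0\}$, which contains $\{Q=0\}$. So $Q$ is a convex barrier by \eqref{eq:kappaformula}. Lemma~\ref{lem:law} gives $Q(t,x(t),\ts)\ge0$, which implies \eqref{eq:funnel}. The remaining statements follow from \eqref{eq:funnel} and the lemma.

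For the second claim, let $\Theta$ be the closed unit disk in $\R^2$ and $x=(\psi,s,w)$. Consider:
\[
\dot\psi=u_1,\qquad\dot s=u_2,\qquad\dot w=-c(s)\,w,
\]
where $c\ge0$ is smooth, vanishes for $s\ge1$, and is specified below. Put $a=\theta_1\cos\psi+\theta_2\sin\psi$ and $b=\partial_\psi a$, so that $\partial_\psi b=-a$ and $|a|,|b|\le1$. Let $\Delta=\gamma-\lambda$ and $\eta=\min\{1/2,\Delta/(16\lambda)\}$. Choose a smooth function $\sigma\ge1-\eta$ with $\sigma(s)=s$ for $s\ge1-\eta/2$. Define:
\begin{gather*}
B=s-a,\qquad V=w^2W,\\
W=\sigma(s)-a-\eta b+3\eta\ \ge\ \eta ,
\end{gather*}
and take the feedback $u_1=-\Delta a/\eta$, $u_2=bu_1-\gamma B$.

Then $\dot B=-\gamma B$ everywhere. For $s\ge1-\eta/2\ge3/4$ we have $\dot W=-\gamma B-\Delta a^2$, and so:
\begin{align*}
\dot W+\lambda W&=-\Delta(s-a+a^2)+\lambda\eta(3-b)\\
&\le-\Delta/2+\Delta/4<0 .
\end{align*}
On $\{B\ge0\}$ we have $s\ge-1$. For $-1\le s\le1-\eta/2$, the ratio $(\dot W+\lambda W)/W$ is continuous, periodic in $\psi$, and independent of $w$ and $c$. It is therefore at most some $N>0$. Choose $c\ge N/2$ on this interval. Then $\dot V+\lambda V=w^2(\dot W+\lambda W-2cW)\le0$ on $\{B\ge0\}$, so \eqref{eq:rates} holds. At $x_0=(0,2,1)$ we have $B\ge1$. For any signal $\vartheta(t)$, the input $u_1$ is bounded, $\dot s+\gamma s$ is bounded, and $|w|$ does not increase. So $x$ does not escape and $B$ stays bounded.

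The dynamics do not involve $\ts$, so a causal controller produces the same solution for every $\ts$. Since $\min_\theta B=s-1$, safety for all $\ts$ forces $s(t)\ge1$ for all $t$. Then $w(t)\equiv1$, and $V\ge\eta$ for all time.
\end{proof}

The counterexample of \cite{ta} shows that the class $\mathcal K$ term defeats one particular update law, and Lemma~\ref{lem:law} repairs that law. The obstruction in Theorem~\ref{thm:rates} applies to every controller. It also marks the scope of Theorem~\ref{thm:main}. In the example, $\Omega=\{B>0\}$ gives a safe design with convex unsafe sets, and $w\to0$ along all of its known-parameter solutions. Hence the conclusion $x(t)\in S$ in Theorem~\ref{thm:main} cannot be strengthened to $x(t)\in\Omega_{\ts}$. We do not decide the case $\gamma=\lambda$.

\section{Conclusion}

For linearly parameterized systems with exact state measurements, convexity of the unsafe parameter sets lets a known-parameter design keep a fixed constraint and its convergence with at most $p$ updates. No larger class of shapes has this property. For compact, robustly invariant families, the same condition characterizes convex barriers up to an arbitrarily small margin, and so provides an online safety controller. Future work includes an episodic controller that tolerates measurement noise, and efficient methods for selecting the estimate in each episode.

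\begin{thebibliography}{99}

\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. \emph{IEEE Trans. Automat. Control}, 62(8):3861--3876, 2017.

\bibitem{basar} T. Ba\c{s}ar and P. Bernhard. \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}. Birkh\"auser, 2nd edition, 1995.

\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6(1):1--8, 1956.

\bibitem{cardaliaguet} P. Cardaliaguet. Differential games with asymmetric information. \emph{SIAM J. Control Optim.}, 46(3):816--838, 2007.

\bibitem{cb} M. H. Cohen and C. Belta. High order robust adaptive control barrier functions and exponentially stabilizing adaptive control Lyapunov functions. arXiv:2203.01999, 2022.

\bibitem{danskin} J. M. Danskin. The theory of max-min, with applications. \emph{SIAM J. Appl. Math.}, 14(4):641--664, 1966.

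\bibitem{das} E. Da\c{s}, D. E. J. van Wijk, T. G. Molnar, A. D. Ames, and J. W. Burdick. Robust adaptive backup control barrier functions. arXiv:2607.20842, 2026.

\bibitem{dorsey} A. Dorsey, K. Garg, and A. Goel. Reach-stabilize control of control-affine systems with unknown affine parameters. arXiv:2610.11900, 2026.

\bibitem{ioannou} P. A. Ioannou and J. Sun. \emph{Robust Adaptive Control}. Prentice Hall, 1996.

\bibitem{kakutani} S. Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Math. J.}, 8(3):457--459, 1941.

\bibitem{kamaldar} M. Kamaldar. Composite adaptive control barrier functions for safety-critical systems with parametric uncertainty. arXiv:2601.17683, 2026.

\bibitem{karafyllis} I. Karafyllis and M. Krsti\'c. Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification. \emph{IEEE Trans. Automat. Control}, 63(10):3261--3275, 2018.

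\bibitem{kk} M. Krsti\'c and P. V. Kokotovi\'c. Control Lyapunov functions for adaptive nonlinear stabilization. \emph{Systems \& Control Letters}, 26(1):17--23, 1995.

\bibitem{liu} J. Liu. Converse barrier functions via Lyapunov functions. \emph{IEEE Trans. Automat. Control}, 67(1):497--503, 2022.

\bibitem{ls} B. T. Lopez and J.-J. E. Slotine. Unmatched control barrier functions: Certainty equivalence adaptive safety. In \emph{American Control Conference}, pages 3662--3668, 2023.

\bibitem{lsh} B. T. Lopez, J.-J. E. Slotine, and J. P. How. Robust adaptive control barrier functions: An adaptive and data-driven approach to safety. \emph{IEEE Control Systems Letters}, 5(3):1031--1036, 2021.

\bibitem{saligrama} V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.

\bibitem{ta} A. J. Taylor and A. D. Ames. Adaptive safety with control barrier functions. In \emph{American Control Conference}, pages 1399--1405, 2020. arXiv:1910.00555.

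\end{thebibliography}

\end{document}
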